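\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Signalling with the Information State Alone:\\ The Worst-Case Loss of Separated Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider signalling through partially observable stochastic control systems by \emph{separated} strategies, which generate each input from the current information state and fresh randomness. Charalambous and Louka stated that these strategies attain the control-coding capacity $C_{FB}$. We study how far their best directed information rate $C^{sep}$ can fall below it.

In the first part, we assume that the cost is additive and that the information state takes at most $k$ values at each time, and we prove $C^{sep}\ge C_{FB}\exp(-\log k/C_{FB})$. In the second part, we construct finite time-invariant systems which show that the constant $1$ in this exponent cannot be lowered below $(\log 3)/3\approx 0.366$. Among the systems of the first part with $C^{sep}\le c$ nats, the largest loss $C_{FB}-C^{sep}$ has order $\log k/\log(2+c^{-1}\log k)$, uniformly in $c\ge1$ and large $k$. For fixed $c$ this is $\log k/\log\log k$. Finally, with large finite alphabets and a budget close to the minimum cost, two hidden states suffice to make $C_{FB}$ arbitrarily large and $C^{sep}$ arbitrarily small. This remains so if the strategy receives a prescribed number of further bits about the past at each step.
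\end{abstract}

\section{Introduction, Main Results, Literature}

In this paper we ask how much a controller can signal through a partially observable system if all it retains of the past is the information state, that is, the a posteriori distribution of the hidden state. When the only objective is to minimize an additive cost, this restriction loses nothing. Charalambous and Louka \cite[Theorem~II.2(c)]{CL} state that it also loses nothing when the controller sends a message to an observer of the outputs. However, a good signalling input depends on what the observer already knows, and the information state need not record this.

Our first goal is to prove a guarantee that does hold for separated strategies. Our second goal is to construct systems which show that this guarantee has the correct form, and in particular that the equality stated in \cite{CL} can fail by an arbitrarily large factor.

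\subsection{Problem Formulation and Main Results}

\subsubsection{Systems and Strategies}
Following \cite{CL}, a nonlinear partially observable stochastic system (N-POSS) has inputs $A_t$, outputs $Y_t$ and hidden states $X_t$ in Borel spaces, with
\begin{align}
&X_{t+1}=f_t(X_t,A_t,W_t),\qquad Y_t=h_t(X_t,A_t,W_t),\\
&\frac1n\,{\bf E}\sum_{t=1}^n\gamma_t(A_t,X_t)\le\kappa . \label{cost}
\end{align}
The random variables (RVs) $X_1,W_1,W_2,\dots$ are independent. Throughout, the cost is additive as in (\ref{cost}), with $\gamma_t\ge0$, and the budget $\kappa$ is feasible for the horizons considered. Logarithms are natural, and $H(\cdot)$ is discrete entropy.

A \emph{strategy} generates $A_t$ from $(A^{t-1},Y^{t-1},U^t)$. Here the $U_t$ are i.i.d., uniform on $[0,1]$, and independent of $X_1$ and the noise. The \emph{information state} is $\xi_t\triangleq{\bf P}_{X_t|A^{t-1},Y^{t-1}}$. We use two standard facts of filtering theory \cite[Ch.~10]{BS}, in which the maps do not depend on the strategy.

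\noindent{\bf (F1)} $\xi_1$ is nonrandom, and $\xi_{t+1}$ is a measurable function of $(\xi_t,A_t,Y_t)$.

\noindent{\bf (F2)} The conditional law of $(X_t,Y_t)$ given $(A^t,Y^{t-1})$ is a measurable function of $B_t\triangleq(\xi_t,A_t)$.

Hence the directed information is
\begin{equation}
I(A^n\to Y^n)\triangleq\sum_{t=1}^nI(A^t;Y_t|Y^{t-1})=\sum_{t=1}^nI(B_t;Y_t|Y^{t-1}). \label{di}
\end{equation}

\begin{definition}[Separated and augmented strategies]
A strategy is \emph{separated} if $A_t=\mu_t(\xi_t,U_t)$ for measurable maps $\mu_t$, as in \cite{CL}. It is \emph{$M$-augmented} if $A_t=\mu_t(\xi_t,\eta_t,U_t)$, where $\eta_t\in\{1,\dots,M\}$ is any measurable function of $(A^{t-1},Y^{t-1},U^{t-1})$. All maps may depend on $t$ and on the horizon $n$.
\end{definition}

Let $C_{FB,n}$, $C_n^{sep}$ and $C_n^{(M)}$ be the suprema of (\ref{di}), subject to (\ref{cost}), over all strategies, separated strategies and $M$-augmented strategies, respectively. Put $C_{FB}\triangleq\limsup_n\frac1nC_{FB,n}$, and define $C^{sep}=C^{(1)}$ and $C^{(M)}$ in the same way. We display the argument $\kappa$ only when needed.

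If $\xi_t$ determines the whole history, separation is no restriction. The question therefore concerns information states that compress the past. We call an N-POSS \emph{$k$-valued} if, for each $t$, some set of at most $k$ distributions contains $\xi_t$ almost surely under every strategy. An example is a $k$-state \emph{unifilar} system, in which $X_1$ is known and $X_{t+1}$ is a function of $(X_t,A_t,Y_t)$.

\subsubsection{Main Results}
We show the following.

\noindent{\it 1) Theorem~\ref{thm:pos}.} Every $k$-valued N-POSS with $0<C_{FB}<\infty$ satisfies
\begin{equation}
C^{sep}\ \ge\ C_{FB}\exp\Big(-\frac{\log k}{C_{FB}}\Big). \label{main}
\end{equation}
The bound also holds at every finite horizon. It needs no ergodicity and no restriction on the input and output alphabets.

\noindent{\it 2) Theorems~\ref{thm:A} and \ref{thm:asy}(a).} For every integer $d\ge1$ and $\varepsilon>0$, there are finite time-invariant unifilar systems, with arbitrarily large $k$ and no cost constraint, such that $C_{FB}=(\log k)/(3d)$ and
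\begin{equation}
C^{sep}\ \le\ (1+\varepsilon)\,C_{FB}\exp\Big(-\frac{\log3}{3}\cdot\frac{\log k}{C_{FB}}\Big). \label{main2}
\end{equation}
The same bound holds for $C^{(M)}$ whenever $M\le k^\beta$, where $\beta=\beta(d,\varepsilon)>0$.

\noindent{\it 3) Theorem~\ref{thm:asy}(b).} Let $\Delta(k,c)$ be the supremum of $C_{FB}-C^{sep}$ over all $k$-valued N-POSSs and budgets with $C^{sep}\le c$. For large $k$ and all $c\ge1$, up to absolute constant factors,
\begin{equation}
\Delta(k,c)\asymp\frac{\log k}{\log(2+c^{-1}\log k)} .
\end{equation}

\noindent{\it 4) Theorem~\ref{thm:B}.} The number of hidden states cannot replace $k$. For every $\varepsilon>0$ and $M$, some finite time-invariant N-POSS with two hidden states has $C_{FB}(\kappa)=1/\varepsilon$ and $C^{(M)}(\kappa)\le\varepsilon$ on an interval of budgets starting at the minimum cost. The alphabets and the interval depend on $\varepsilon$ and $M$.

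\subsection{Relations to Past Literature}
Tatikonda and Mitter \cite{TM} use a pair of statistics for channels with hidden state: the encoder's posterior $\xi_t$, and the decoder's conditional law of $\xi_t$. The corresponding results for channels whose state the encoder can compute are in \cite{YKT,PCVW}. Dynamic programming for signalling and control of partially observable systems is taken up in \cite{CLS}. The second statistic is unnecessary when the decoder can compute the first \cite{CB,TM}. The linear-quadratic-Gaussian strategies of \cite[Section~III]{CL} and of \cite{RS,JT} contain the decoder's Kalman filter. They are not separated in the above sense, and our counterexamples do not concern them.

That separation can lose something follows from known results. In the Ising channel the state is the previous input, so a separated strategy ignores the feedback. The feedback capacity of this channel \cite{EP} exceeds the upper bound of \cite{HSPKS} on its capacity without feedback, by a few percent. We know of no earlier general bound on the loss from separation, and of no earlier example in which $C_{FB}/C^{sep}$ is unbounded.

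Several ingredients of our proofs are borrowed. Lemma~\ref{lem:proj}(a) is the construction of Derman and Strauch \cite{DS}, and Lemma~\ref{lem:proj}(b) is a case of an identity of Kim \cite{Kim}. Inequality (\ref{genie}) resembles the $Q$-graph bound of \cite{SPP}, but our auxiliary variables are simulated futures rather than functions of past outputs. Conditioning on a growing number of conditionally independent samples is the idea of the pinning lemma \cite{Mon,RT}, and repeated copies also underlie the information inequalities of Mat\'u\v s \cite{Mat}. The examples use a one-time pad, the ``combination lock'' familiar from reinforcement learning, and Brier's scoring rule \cite{Brier}.

\section{Lower Bounds on $C^{sep}$ via Simulated Futures}

First, we associate a separated strategy with an arbitrary one. Fix a horizon $n$ and a strategy $P$ under which every $\xi_t$ is discrete and
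\[
{\cal H}\triangleq\sum_{t=1}^nH(\xi_t)<\infty .
\]
Let $P'$ be the separated strategy that draws $A_t$ from the conditional law of $A_t$ given $\xi_t$ under $P$. Let $R$ and $R'$ be the values of (\ref{di}) under $P$ and $P'$, and write $Y_t^n=(Y_t,\dots,Y_n)$.

\begin{lemma}[The separated version of a strategy]\label{lem:proj}\ \\
(a) For each $t$, the law of $(\xi_t,A_t,X_t,Y_t)$ is the same under $P$ and $P'$. In particular, the two strategies have the same cost.\\
(b) $R'=\sum_{t=1}^n\epsilon_t$, where $\epsilon_t\triangleq I^{P'}(A_t;Y_t^n|\xi_t)$.
\end{lemma}

\begin{proof}
(a) Suppose the laws of $\xi_t$ agree, as they do for $t=1$. Then the laws of $B_t$ agree by the definition of $P'$. Those of $(B_t,X_t,Y_t)$ agree by (F2), and those of $\xi_{t+1}$ agree by (F1).

(b) Under $P'$, the pair $(A_t,Y_t^n)$ is conditionally independent of $(A^{t-1},Y^{t-1})$ given $\xi_t$. Put $\psi_t=I^{P'}(\xi_t;Y_t^n|Y^{t-1})\le H(\xi_t)$. Expanding $I^{P'}(B_t;Y_t^n|Y^{t-1})$ by the chain rule in its first argument, and then in its second, gives
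\[
\psi_t+\epsilon_t=I^{P'}(B_t;Y_t|Y^{t-1})+\psi_{t+1}.
\]
Sum over $t$ and use $\psi_1=\psi_{n+1}=0$.
\end{proof}

The two strategies have the same one-step laws, but their outputs may be correlated over time in very different ways. Next, we bound the effect of this on the directed information.

\begin{theorem}[Guarantee for separated strategies]\label{thm:pos}\ \\
(a) If $R'<\infty$, then $R<\infty$ and
\begin{equation}
(R-R')^++\sum_{j=1}^\infty\Big(\frac Rj-R'\Big)^+\le{\cal H}. \label{harm}
\end{equation}
(b) Consider a $k$-valued N-POSS with $C^{sep}<\infty$ and $C_{FB}>0$. Then (\ref{main}) holds, and $C_{FB}-C^{sep}\le\frac12\log k$.\\
(c) Under the assumptions of (b), $C_{FB}-C^{sep}\le2(1+\log k)\sqrt{C^{sep}}$.\\
Statements (b) and (c) also hold for $\frac1nC_{FB,n}$ and $\frac1nC_n^{sep}$, for each $n$.
\end{theorem}

\begin{proof}
We use the following consequence of the chain rule: if $G\leftrightarrow(B,Z)\leftrightarrow F$ is a Markov chain, then
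\begin{equation}
I(B;F|Z,G)\le I(B;F|Z). \label{drop}
\end{equation}

{\it Step \#1. Simulated futures.}
Let $\Gamma_t(\cdot|\xi)$ be the conditional law of $Y_t^n$ given $\xi_t=\xi$ under $P'$. Run the system under $P$. Given the entire run, draw independent RVs $F_{t,i}\sim\Gamma_t(\cdot|\xi_t)$, for $1\le t\le n$ and $i\ge1$. Let $F_{n+1,i}$ be constant. Fix $j\ge0$ and put $Z_t=(F_{t,1},\dots,F_{t,j})$. Then:

(i) Given $\xi_t$, the RVs $F_{t,1},F_{t,2},\dots$ are i.i.d.\ and independent of all other variables.

(ii) $(Y^{t-1},Z_t)\leftrightarrow B_t\leftrightarrow(Y_t,Z_{t+1})$ is a Markov chain, by (i), (F1) and (F2).

(iii) The triple $(\xi_t,A_t,(Y_t,F_{t+1,1}))$ has the law that $(\xi_t,A_t,Y_t^n)$ has under $P'$, by Lemma~\ref{lem:proj}(a).

Define $\delta_{t,j}=I(\xi_t;F_{t,j+1}|F_{t,1},\dots,F_{t,j})$. By the chain rule,
\begin{equation}
\sum_{j=0}^\infty\delta_{t,j}\le H(\xi_t). \label{pin}
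\end{equation}

{\it Step \#2. A bound on $R$ that involves only one-step laws.}
Put $\Phi_t=I(\xi_t;Z_t|Y^{t-1})$. These numbers are finite, and $\Phi_1=\Phi_{n+1}=0$. By (i) and (F1), we have $\Phi_t=I(B_t;Z_t|Y^{t-1})$ and $\Phi_{t+1}=I(B_t;Z_{t+1}|Y^t)$. Therefore
\begin{align}
I(B_t;Y_t|Y^{t-1})+\Phi_{t+1}&=I(B_t;Y_t,Z_{t+1}|Y^{t-1}) \label{tele}\\
&\le\Phi_t+I(B_t;Y_t,Z_{t+1}|Y^{t-1},Z_t)\nonumber\\
&\le\Phi_t+I(B_t;Y_t,Z_{t+1}|Z_t),\nonumber
\end{align}
where the last step uses (ii) and (\ref{drop}). Summing over $t$,
\begin{equation}
R\le\sum_{t=1}^nI(B_t;Y_t,Z_{t+1}|Z_t). \label{genie}
\end{equation}

{\it Step \#3. Reduction to one future.}
The components of $Z_{t+1}$ are i.i.d.\ given $(B_t,Y_t,Z_t)$. By the chain rule and (\ref{drop}),
\begin{align*}
I(B_t;Y_t,Z_{t+1}|Z_t)&\le I(B_t;Y_t|Z_t)+j\,I(B_t;F_{t+1,1}|Y_t,Z_t)\\
&\le\max\{j,1\}\,I(B_t;Y_t,F_{t+1,1}|Z_t).
\end{align*}
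By (i) and (iii), given $\xi_t$, the pair $(Y_t,F_{t+1,1})$ is one more sample from $\Gamma_t(\cdot|\xi_t)$, and $Z_t$ is independent of this pair and $A_t$ jointly. Hence
\[
I(B_t;Y_t,F_{t+1,1}|Z_t)=I(\xi_t;Y_t,F_{t+1,1}|Z_t)+I(A_t;Y_t,F_{t+1,1}|\xi_t)=\delta_{t,j}+\epsilon_t .
\]
With (\ref{genie}) and Lemma~\ref{lem:proj}(b), this shows that $R<\infty$ and
\[
\Big(\frac{R}{\max\{j,1\}}-R'\Big)^+\le\sum_{t=1}^n\delta_{t,j},\qquad j=0,1,2,\dots
\]
Summing over $j$ and using (\ref{pin}) proves (a).

{\it Step \#4. Proof of (b).}
Here ${\cal H}\le n\log k$. Suppose $R>R'$. Then $R'>0$, since otherwise the series in (\ref{harm}) diverges. Comparing the series with an integral,
\[
n\log k\ge R-R'+\int_1^{R/R'}\Big(\frac Rx-R'\Big)dx=R\log\frac R{R'} .
\]
Thus $R'\ge R\exp(-n\log k/R)$, and this is trivially true if $0<R\le R'$. Keeping only the first two terms in (\ref{harm}) gives $R-R'\le\frac n2\log k$.

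If $P$ satisfies (\ref{cost}), then so does $P'$, and so $R'\le C_n^{sep}$. The map $x\mapsto x\exp(-\log k/x)$ is continuous and increasing. Taking the supremum over $P$, and then the upper limit in $n$, proves (b). Part (c) is proved in the Appendix.
\end{proof}

\section{Upper Bounds on $C^{sep}$ for Masked Shift Registers}

Now we construct the examples. The system holds $r$ shift registers of length $d$. Each input advances one register and destroys the others. The surviving register is then moved to a random position, and the whole array is masked by a random key. The position and the key are announced at the output.

A symbol reaches the output only if its register is selected $d$ times in a row. This is easy for a strategy that remembers the announced position. The masked array, however, is independent of that position, so a separated strategy can only guess.

\begin{definition}[Masked shift registers]\label{def:ex}
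Fix integers $r,q\ge2$ and $d,N\ge1$, and $\theta\in(0,1]$. Write $\mathbb Z_m$ for the integers modulo $m$.

A \emph{lane} holds an $r\times d$ array $S_t$ over $\mathbb Z_q$, with rows indexed by $\mathbb Z_r$ and $S_1=0$. Its input is a row $J_t\in\mathbb Z_r$ and a symbol $V_t\in\mathbb Z_q$. Its noise is a uniform position $L_t\in\mathbb Z_r$ and a uniform $r\times d$ array $K_t$. With $\hat S_t$ specified below, put
\begin{align}
O_t&=\hat S_t[J_t,d], \label{read}\\
S_{t+1}[i,\cdot]&=K_t[i,\cdot]+{\bf 1}\{i=L_t\}\,\big(V_t,\hat S_t[J_t,1],\dots,\hat S_t[J_t,d-1]\big). \label{shift}
\end{align}
There are $N$ lanes, and the same letters denote the $N$-tuples. Thus $S_t$ takes $k=q^{rdN}$ values. The output is $Y_t=(L_t,K_t,O_t)$ with probability $\theta$, and $Y_t=(L_t,K_t,*)$ otherwise. All noise variables, including the erasures, are independent.

\noindent{\bf Model A.} The state is $X_t=S_t$, the input is $A_t=(J_t,V_t)$, and $\hat S_t=S_t$. The cost is zero.

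\noindent{\bf Model B.} The input is $A_t=(\hat S_t,J_t,V_t)$, so the controller \emph{reports} the array to be used. Fix a bijection $p$ from the values of $S_t$ to $\{0,\frac1k,\dots,\frac{k-1}k\}$ with $p(0)=0$. The state is $X_t\in\{0,1\}$, where $X_1=0$ and, using fresh noise, $X_{t+1}=1$ with probability $p(S_{t+1})$. The cost is $\gamma(A_t,X_t)=(X_t-p(\hat S_t))^2$.
\end{definition}

In Model B, $S_{t+1}$ is a function of the current input and noise, so $X_t$ is the only state variable. In both models, $S_t$ is a function of $(A^{t-1},Y^{t-1})$. The information state is the point mass at $S_t$ in Model A, and the Bernoulli law with parameter $p(S_t)$ in Model B. In either case, knowing $\xi_t$ is the same as knowing $S_t$.

The noise $(L_t,K_t)$ and the erasure event can be read from $Y_t$ and are independent of $(A^t,Y^{t-1})$, while $O_t$ is a function of $(A^t,Y^{t-1})$. Hence, under every strategy,
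\begin{equation}
I(A^t;Y_t|Y^{t-1})=\theta\,H(O_t|Y^{t-1})\le\theta N\log q. \label{rate}
\end{equation}
We bound this entropy in two steps, for both models at once.

{\it Step \#1. The selected rows are nearly uniform.} For $t\ge2$, define the offset $D_t=J_t-L_{t-1}\in\mathbb Z_r^N$.

\begin{lemma}[Distribution of the offsets]\label{lem:off}
Under every strategy, $S_t$ is uniform for $t\ge2$. Under an $M$-augmented strategy, for $t>d$, each value of $(D_{t-d+1},\dots,D_t)$ has probability at most $M^dr^{-Nd}$.
\end{lemma}

\begin{proof}
Let $\tau\ge2$, and condition on $(A^{\tau-1},Y^{\tau-2})$. This fixes the earlier offsets, and it fixes the row that (\ref{shift}) adds to the key at time $\tau-1$. The RVs $L_{\tau-1},K_{\tau-1},U_\tau$ remain independent and uniform. For each value of $L_{\tau-1}$, the array $S_\tau$ is a translate of $K_{\tau-1}$. Hence $L_{\tau-1},S_\tau,U_\tau$ are also independent and uniform.

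For a fixed $m\in\{1,\dots,M\}$, let $J_\tau(m)$ be the rows selected by $\mu_\tau(\xi_\tau,m,U_\tau)$. This is a function of $(S_\tau,U_\tau)$, so $J_\tau(m)-L_{\tau-1}$ is uniform on $\mathbb Z_r^N$. The offset $D_\tau$ equals one of these $M$ RVs. By the union bound, each of its values has conditional probability at most $Mr^{-N}$. Multiply these bounds over $\tau=t-d+1,\dots,t$.
\end{proof}

{\it Step \#2. The output symbols have short descriptions.} Define
\begin{equation}
\lambda_M\triangleq\frac{r}{r-1}\log r+r^{-d}\log q+(d\log r+\log q)\sqrt{\frac{d\log M}{2N}} . \label{lambda}
\end{equation}
For $t>d$, let ${\cal E}_t$ be the event that $\hat S_\tau\ne S_\tau$ for some $\tau\in\{t-d+1,\dots,t\}$, and let $b_t$ be its probability. In Model A, $b_t=0$. Write $H_b$ for the binary entropy function.

\begin{lemma}[Entropy of the output symbols]\label{lem:ent}
Under an $M$-augmented strategy, for $t>d$,
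\[
H(O_t|Y^{t-1})\le N\lambda_M+H_b(b_t)+b_tN\log q .
\]
\end{lemma}

\begin{proof}
In each lane, read the offsets $D_t,D_{t-1},\dots$ backward in time. Stop after the first nonzero offset or after $d$ offsets, whichever comes first. Call the resulting word the \emph{trace} of the lane, and let $\ell$ be its length. Let $\chi=1$ if the trace consists of $d$ zeros, and $\chi=0$ otherwise. Outside ${\cal E}_t$, iterating (\ref{shift}) in (\ref{read}) gives, in that lane,
\begin{equation}
O_t=\sum_{u=1}^{\ell}K_{t-u}\big[L_{t-u}+D_{t-u+1},\,d-u+1\big]+\chi\,V_{t-d}. \label{trace}
\end{equation}
So, outside ${\cal E}_t$, the traces and $Y^{t-1}$ determine $O_t$ in every lane with $\chi=0$.

The possible traces form a prefix-free set of words over $\mathbb Z_r$. The entropy of a trace is therefore at most ${\bf E}\ell\cdot\log r$. Describe first the traces, then the indicator of ${\cal E}_t$, and then the symbols that remain undetermined. This gives
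\[
H(O_t|Y^{t-1})\le{\bf E}\Lambda+H_b(b_t)+b_tN\log q,\qquad\Lambda\triangleq\sum_{\rm lanes}(\ell\log r+\chi\log q).
\]

If the offsets were independent and uniform, the $N$ terms of $\Lambda$ would be i.i.d.\ with values in $[0,g]$, where $g=d\log r+\log q$. Their mean would be
\[
\sum_{i=0}^{d-1}r^{-i}\log r+r^{-d}\log q\le\lambda_1 .
\]
By Jensen's inequality, Lemma~\ref{lem:off} and Hoeffding's lemma, for every $s>0$,
\[
e^{s{\bf E}\Lambda}\le{\bf E}e^{s\Lambda}\le M^d\exp\big(sN\lambda_1+s^2Ng^2/8\big).
\]
Optimizing over $s$ yields ${\bf E}\Lambda\le N\lambda_1+g\sqrt{(Nd\log M)/2}=N\lambda_M$.
\end{proof}

{\it Step \#3. Capacities of the two models.}

\begin{theorem}[Unifilar systems]\label{thm:A}
Model A is a time-invariant unifilar system with $k=q^{rdN}$ states, and
\[
C_{FB}=C^{(r^N)}=\theta N\log q,\qquad C^{(M)}\le\theta N\lambda_M\quad\text{for all }M\ge1 .
\]
In particular,
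\begin{equation}
C^{sep}\le\theta N\Big(\frac r{r-1}\log r+r^{-d}\log q\Big). \label{sepA}
\end{equation}
\end{theorem}

\begin{proof}
The upper bounds follow from (\ref{rate}) and Lemma~\ref{lem:ent}, since the first $d$ steps contribute a bounded amount.

For the lower bound, take $J_1=0$, $J_t=L_{t-1}$ for $t\ge2$, and $V_t$ i.i.d.\ uniform. This strategy is $r^N$-augmented. All its offsets vanish, so by (\ref{trace}), $O_t$ equals $V_{t-d}$ plus a function of $Y^{t-1}$ when $t>d$. The outputs $Y^{t-1}$ depend only on the noise and on $V^{t-d-1}$. Hence $H(O_t|Y^{t-1})=N\log q$.
\end{proof}

\begin{remark}
The choice $J_t=L_{t-1}$ turns Model A into a memoryless $q^N$-ary erasure channel with delay $d$. Thus $C_{FB}$ is achieved by ordinary erasure codes, and the gap is not caused by a failure of information stability. For example, take $r=2$, $d=10$, $q=2^{1024}$ and $N=\theta=1$. The capacity is $1024$ bits per step, and one bit of memory attains it. Separated strategies know the state exactly and obtain at most $3$ bits per step. This contradicts \cite[Theorem~II.2(c)]{CL} for all large $n$.
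\end{remark}

\begin{theorem}[Two hidden states]\label{thm:B}
For every $\varepsilon>0$ and $M\ge1$, there is a time-invariant N-POSS with two hidden states, finite alphabets and costs in $[0,1]$, with the following property. If $\kappa_{min}$ is its minimum asymptotic average cost, then for some $\kappa_1>\kappa_{min}$,
\[
C_{FB}(\kappa)=1/\varepsilon\quad\text{and}\quad C^{(M)}(\kappa)\le\varepsilon\qquad\text{for all }\kappa\in[\kappa_{min},\kappa_1].
\]
\end{theorem}

\begin{proof}
Take Model B with $r=2$. By (\ref{lambda}), choosing first $d$, then $q$, then $N$ large makes $\lambda_M\le\frac12\varepsilon^2\log q$ and $N\log q\ge1/\varepsilon$. Put $\theta=1/(\varepsilon N\log q)$, so that $\theta N\lambda_M\le\varepsilon/2$.

Given $(A^t,Y^{t-1})$, the expected cost at time $t$ is
\[
p(S_t)\big(1-p(S_t)\big)+\big(p(S_t)-p(\hat S_t)\big)^2 .
\]
The first term vanishes at $t=1$. By Lemma~\ref{lem:off}, its mean for $t\ge2$ is $\kappa_0=\frac1k\sum_sp(s)(1-p(s))$, whatever the strategy. The total expected cost is therefore
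\begin{equation}
(n-1)\kappa_0+\sum_{t=1}^n{\bf E}\big(p(S_t)-p(\hat S_t)\big)^2 . \label{brier}
\end{equation}
Hence $\kappa_{min}=\kappa_0$, and every strategy that reports $\hat S_t=S_t$ is feasible for $\kappa\ge\kappa_{min}$. With such reports, the strategy in the proof of Theorem~\ref{thm:A} attains the bound in (\ref{rate}) for $t>d$. So $C_{FB}(\kappa)=\theta N\log q=1/\varepsilon$.

A false report contributes at least $k^{-2}$ to the square in (\ref{brier}). Every feasible strategy therefore has
\[
\frac1n\sum_{t=d+1}^nb_t\le\frac dn\sum_{t=1}^n{\bf P}\{\hat S_t\ne S_t\}\le b+O(1/n),\qquad b\triangleq dk^2(\kappa-\kappa_{min}).
\]
If $b<\frac12$, then (\ref{rate}), Lemma~\ref{lem:ent} and the concavity of $H_b$ give
\[
C^{(M)}(\kappa)\le\frac\varepsilon2+\theta\big(H_b(b)+bN\log q\big).
\]
This is at most $\varepsilon$ when $\kappa-\kappa_{min}$ is small enough.
\end{proof}

\section{Asymptotics of the Worst-Case Loss}

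In this section we compare Theorem~\ref{thm:pos} with Theorem~\ref{thm:A}. Recall that $\Delta(k,c)$ is the supremum of $C_{FB}-C^{sep}$ over $k$-valued N-POSSs with additive cost and $C^{sep}\le c$.

\begin{theorem}[Worst-case loss of separated strategies]\label{thm:asy}\ \\
(a) For every integer $d\ge1$ and $\varepsilon>0$, there are $\beta>0$ and $k$-valued systems with arbitrarily large $k$ such that
\[
C_{FB}=\frac{\log k}{3d},\qquad C^{(M)}\le(1+\varepsilon)3^{-d}C_{FB}\quad\text{for all }M\le k^\beta .
\]
In particular, they satisfy (\ref{main2}).\\
(b) There is $k_0$ such that, for all $k\ge k_0$ and $c\ge1$,
\[
\frac1{96}\cdot\frac{\log k}{\log(2+c^{-1}\log k)}\le\Delta(k,c)\le4\cdot\frac{\log k}{\log(2+c^{-1}\log k)} .
\]
(c) For fixed $c\ge2$, as $k\to\infty$,
\[
\Big(\frac{\log3}3-o(1)\Big)\frac{\log k}{\log\log k}\le\Delta(k,c)\le\big(1+o(1)\big)\frac{\log k}{\log\log k}.
\]
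(d) As $k\to\infty$, $\ \frac14\log k-O(1)\le\sup_c\Delta(k,c)\le\frac12\log k$.\\
Part (a) and all lower bounds are realized by finite time-invariant unifilar systems without a cost constraint.
\end{theorem}

\begin{proof}
All examples are instances of Model A. Write $h=\log k$.

(a) Take $r=3$ and $\theta=1$. Then $h=3dN\log q=3d\,C_{FB}$. Choose $q$ so that the first term of (\ref{lambda}) is at most $\frac\varepsilon23^{-d}\log q$. If $M\le k^\beta$, the last term is at most
\[
(d\log3+\log q)\,d\sqrt{(3\beta\log q)/2}.
\]
This does not depend on $N$, and it is at most $\frac\varepsilon23^{-d}\log q$ for small $\beta$. Apply Theorem~\ref{thm:A} and let $N$ grow.

(b) Put $x=h/c$. If $C^{sep}\le c$ and $C_{FB}>0$, then (\ref{main}) gives
\begin{equation}
C_{FB}\log(C_{FB}/c)\le h. \label{inv}
\end{equation}
Suppose $x\ge2$. Either $C_{FB}\le c\sqrt x=h/\sqrt x\le2h/\log x$, or $C_{FB}>c\sqrt x$ and (\ref{inv}) gives $C_{FB}\le2h/\log x$. Since $\log(2+x)\le2\log x$, the upper bound follows. If $x<2$, it follows from $C_{FB}-C^{sep}\le h/2$.

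For the lower bound, take
\[
r=2,\quad N=1,\quad\theta=\tfrac14,\quad d=\lceil\log_2(2+x)\rceil,\quad q=\lfloor k^{1/(2d)}\rfloor .
\]
The system has at most $k$ states, and $2\le d\le3\log(2+x)$. Since $x\le h$, there is an absolute $k_0$ such that $\log q\ge\max\{h/(4d),\,8\log2\}$ for $k\ge k_0$. Also $2^{-d}\log q\le h/x=c$. By (\ref{sepA}), $C^{sep}\le\frac14(2\log2+c)\le c$, and
\[
C_{FB}-C^{sep}\ge\tfrac14\big(\tfrac34\log q-2\log2\big)\ge\tfrac18\log q\ge\frac h{32d}\ge\frac h{96\log(2+x)} .
\]

(c) Fix $\varepsilon\in(0,1)$. For large $k$, (\ref{inv}) shows that either $C_{FB}\le h^{1-\varepsilon}$ or $C_{FB}\le h/((1-\varepsilon)\log h-\log c)$. This proves the upper bound.

For the lower bound, take $r=3$, $N=\theta=1$, $d=\lceil\log_3h\rceil$ and $q=\lfloor k^{1/(3d)}\rfloor$. By (\ref{sepA}), $C^{sep}\le\frac32\log3+\frac1{3d}<2$. On the other hand, $C_{FB}=\log q\sim\frac{\log3}3\cdot\frac h{\log h}$.

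(d) The upper bound is in Theorem~\ref{thm:pos}(b). For the lower bound, take $r=2$, $d=N=\theta=1$ and $q=\lfloor\sqrt k\rfloor$. Then $C_{FB}-C^{sep}\ge\frac12\log q-2\log2$.
\end{proof}

\section{Conclusion}
The information state is sufficient for control with additive costs, but a strategy that retains nothing else can lose almost all of the signalling capacity. When the information state takes at most $k$ values, separated strategies keep at least the fraction $\exp(-\log k/C_{FB})$ of it. Masked shift registers show that the best constant in this exponent lies between $(\log3)/3$ and $1$.

We have not determined this constant. Nor have we determined the worst-case loss when $k$ is fixed and $C^{sep}\to0$. In that regime Theorem~\ref{thm:pos}(c) is stronger than (\ref{main}), and we do not claim that it is tight.

\section{Appendix}

{\bf Proof of Theorem~\ref{thm:pos}(c).}
Take $j=1$ in the proof of Theorem~\ref{thm:pos}. Put $G=(Y^{t-1},(Y_t,Z_{t+1}))$ and $G'=(Y^{t-1},Z_t)$, which take values in the same space. By (ii), (iii) and (\ref{drop}), $I(A_t;Y_t,Z_{t+1}|\xi_t,Y^{t-1})\le\epsilon_t$. The equality in (\ref{tele}) then gives
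\begin{equation}
I(B_t;Y_t|Y^{t-1})+\Phi_{t+1}-\Phi_t\le\epsilon_t+H(\xi_t|G')-H(\xi_t|G). \label{low}
\end{equation}
Let $\nu$ and $\nu'$ be the laws of $(\xi_t,G)$ and $(\xi_t,G')$. By (i)--(iii) and data processing, their relative entropy satisfies
\[
D(\nu\|\nu')=I(Y^{t-1};Y_t,Z_{t+1}|\xi_t)\le I(A_t;Y_t,Z_{t+1}|\xi_t)=\epsilon_t .
\]

Next, we show that conditional entropy is Lipschitz in the Hellinger distance. For $u\in\mathbb R_+^k$, let $\varphi(u)=\sum_su_s^2\log(|u|^2/u_s^2)$, extended by continuity, and let $\pi_s=u_s^2/|u|^2$. Then
\[
|\nabla\varphi(u)|^2=4|u|^2\sum_s\pi_s\log^2(1/\pi_s)\le4|u|^2(1+\log k)^2,
\]
by Jensen's inequality for $y\mapsto(1+\log y)^2$, which is concave on $[1,\infty)$. Integrating along the segment from $u$ to $u'$,
\[
|\varphi(u)-\varphi(u')|\le(1+\log k)(|u|+|u'|)\,|u-u'| .
\]
Let $\sigma$ dominate the laws of $G$ and $G'$, and let $u_s^2$ and $u_s'^2$ be the densities of $\nu(s,\cdot)$ and $\nu'(s,\cdot)$ with respect to $\sigma$. Then $H(\xi_t|G)=\int\varphi(u)\,d\sigma$ and $H(\xi_t|G')=\int\varphi(u')\,d\sigma$. The Cauchy--Schwarz inequality and the standard bound $\int|u-u'|^2d\sigma\le D(\nu\|\nu')$ give
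\[
H(\xi_t|G')-H(\xi_t|G)\le2(1+\log k)\sqrt{\epsilon_t}.
\]
Substitute this in (\ref{low}), sum over $t$, and use the concavity of the square root:
\[
\frac Rn\le\frac{R'}n+2(1+\log k)\sqrt{\frac{R'}n}.
\]
For feasible $P$ we have $R'\le C_n^{sep}$. Taking the supremum over $P$, and then the upper limit in $n$, proves (c). \hfill$\square$

\end{document}
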